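# Large Sample Cost of Exact and Approximate Sampling with Estimated Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudo-marginal algorithm samples a posterior distribution using only unbiased estimates of the likelihood. With $T$ observations and the recommended tuning, it draws of order $T^2$ importance weights per iteration. We determine, up to constant factors, the smallest cost that any algorithm based on independent weights can achieve. The parameter dimension is fixed, and our regularity conditions include a bound on the weights but not log-concavity. Sampling within total variation distance $\varepsilon$ costs $\min\{T^2,T\log^2(T/\varepsilon)\}$ weights if the log-likelihood is analytic, and $\min\{T^2,T(T/\varepsilon^2)^{1/(\beta-1)}\}$ if it has $\beta>2$ derivatives. The case $\varepsilon=0$ is included: a perfect draw can be generated for the price of a bounded number of pseudo-marginal iterations, and no less. For analytic models the quadratic cost is therefore due to exactness, since any polynomially small error can be reached at cost $T\log^2T$. We also find the optimal cost of estimating posterior expectations, and give a sampler of nearly linear cost for strongly mixing state-space models whose dynamics can only be simulated.

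## 1 Introduction

Many likelihood functions cannot be computed but can be estimated without bias, by importance sampling or by a particle filter. The pseudo-marginal algorithm uses such estimates inside a Metropolis–Hastings scheme and retains the exact posterior as its invariant distribution (Beaumont, 2003; Andrieu & Roberts, 2009; Andrieu et al., 2010). Its drawback is its cost. With $T$ observations, of order $T$ samples per observation are needed to keep the noise in the log-likelihood bounded, so one iteration costs of order $T^2$.

Schmon et al. (2021) identified the limit of the chain in this regime. They used it to select the number of samples and the proposal scale that minimize computing time. This concerns the tuning of one algorithm, and leaves open how small the computing time can be over all algorithms. In particular, it does not show whether the quadratic cost comes from the Metropolis–Hastings construction, from the noise itself, or from the demand for exactness.

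We answer this question for all algorithms that learn about the likelihood through independent unbiased estimates of its factors. We obtain matching upper and lower bounds for every sample size and every small error tolerance, including zero. Exact sampling costs of order $T^2$, however smooth the likelihood is. For an analytic likelihood, an error of $T^{-a}$ costs only of order $T\log^2T$, for any fixed $a>0$. The quadratic cost is reached only when the logarithm of the tolerance is of order $-\surd T$.

The upper bounds all come from one rejection sampler. Its envelope depends on a gradient that is never known, and is valid only near a mode that cannot be located with certainty. We show that neither difficulty need introduce any error. The proofs are given in the supplementary material below.

## 2 Sampling with Estimated Likelihoods

### 2.1 Background

Let $\Theta=[-1,1]^d$ and let $p$ be a prior density on $\Theta$. The data $y_{1:T}$ are fixed, and the likelihood is a product of positive factors $\mu_t(\theta)$. Write
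$$
\ell(\theta)=\frac1T\sum_{t=1}^T\log\mu_t(\theta),\qquad \pi_T(\theta)\propto p(\theta)\exp\{T\ell(\theta)\}.
$$
For any $t$ and $\theta$ we can draw a *weight* $w\ge0$ from a distribution $Q_{t,\theta}$ with mean $\mu_t(\theta)$. In a random effects model, $\mu_t(\theta)=\int g(y_t\mid x,\theta)f(x\mid\theta)\,\mathrm dx$ and $w$ is a single importance weight. The pseudo-marginal algorithm averages $N$ weights for each $t$ and multiplies the averages.

An *algorithm* draws weights one at a time. It chooses each pair $(t,\theta)$, and when to stop, using earlier weights and its own randomness. Given the past, each weight has law $Q_{t,\theta}$. The *cost* is the expected number of weights drawn, including any preliminary run. This covers the pseudo-marginal algorithm and its adaptive, delayed acceptance and noisy variants, as well as importance sampling, subsampling and surrogate models.

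### 2.2 Literature review

Pitt et al. (2012), Doucet et al. (2015) and Sherlock et al. (2015) recommend keeping the variance of the log-likelihood estimate of order one. Schmon et al. (2021) justify the underlying noise model as $T\to\infty$ with $N\propto T$. Andrieu et al. (2022) and Sherlock (2024) give non-asymptotic bounds. These results compare different tunings of the same algorithm.

The correlated pseudo-marginal method of Deligiannidis et al. (2018) reuses random numbers across parameter values, and their analysis indicates a cost of order $T^{3/2}$ for random effects models. It uses more information than is allowed here. Ionides et al. (2017) and Park (2023) give up exactness and fit a quadratic to simulated log-likelihoods. Higher-order smoothness is known to help in locating a maximum from noisy evaluations (Polyak & Tsybakov, 1990; Zhang et al., 2026). For fixed $\varepsilon$, our exponent $\beta/(\beta-1)$ is the one suggested by that theory.

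The closest sampling results are those of Chen et al. (2026). For a smooth, strongly log-concave target observed through values with light-tailed noise, their cost is proportional to the noise variance, which is $T^2$ here, times logarithmic factors in $1/\varepsilon$. They also treat unbiased gradient estimates, as do Chatterji et al. (2022) and Ou & Wang (2026), and these papers prove lower bounds in the gradient setting. Dughmi et al. (2021) sample exactly from exponential weights on a finite set, given noisy values, at a cost polynomial in the inverse temperature. To our knowledge, the trade-off between $T$, $\varepsilon$ and smoothness obtained below is new, as is perfect sampling at cost $T^2$.

## 3 Large Sample Cost of Posterior Simulation

### 3.1 Notation and assumptions

Fix $d$, constants $\kappa>0$ and $L\ge1$, and either $\beta>2$ or $\varrho>0$. These are known to the algorithm. The letters $c$ and $C$ denote positive constants that depend only on them, unless stated otherwise, and may change from line to line.

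Our first assumption bounds the weights relative to their means. The bound may vary with the observation.

**Assumption 1.** There are known functions $M_t>0$ and known numbers $B_t\ge1$ such that, for all $t$ and $\theta$ and $Q_{t,\theta}$-almost all $w$,
$$
w\le M_t(\theta)\le B_t\,\mu_t(\theta),\qquad |\log M_t(\theta)|\le B_t,\qquad \frac1T\sum_{t=1}^TB_t^2\le L .
$$

The second makes the posterior concentrate at rate $1/\surd T$. It allows secondary modes.

**Assumption 2.** The prior density is known and $1/L\le p\le L$. For some unknown $\hat\theta\in[-1/2,1/2]^d$,
$$
\ell(\theta)\le\ell(\hat\theta)-\kappa|\theta-\hat\theta|^2\qquad(\theta\in\Theta).
$$

The third concerns the average log-likelihood only. The weight distributions need not even be continuous in $\theta$.

**Assumption 3.** We have $\|\ell\|\le L$, for one of the following two norms.

* *Hölder case.* $\|\cdot\|$ is the norm of $C^\beta(\Theta)$. It bounds the derivatives up to order $j=\lceil\beta\rceil-1$, and the $(\beta-j)$-Hölder constants of those of order $j$.
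* *Analytic case.* $\ell$ extends holomorphically to $\Theta_\varrho=\{z\in\mathbb C^d:\operatorname{dist}(z,\Theta)<\varrho\}$, and $\|\cdot\|$ is the supremum norm on $\Theta_\varrho$.

An *instance* is a prior and a family $(Q_{t,\theta},M_t,B_t)$ satisfying Assumptions 1–3. We consider two tasks.

* $\mathcal S(T,\varepsilon)$ is the infimum of the worst-case cost over algorithms whose output has, on every instance, a law within total variation distance $\varepsilon$ of $\pi_T$.
* $\mathcal I(T,\varepsilon)$ is the same infimum over algorithms that, given a measurable $f:\Theta\to[0,1]$, estimate $\pi_T(f)$ with root mean squared error at most $\varepsilon$ on every instance.

The product $\varepsilon^2\mathcal I(T,\varepsilon)$ is cost times mean squared error. It is the finite-run version of the computing time used in the tuning literature.

### 3.2 Optimal cost in the large sample regime

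For $0<\varepsilon\le1/3$, define
$$
K(T,\varepsilon)=\begin{cases}\min\{\surd T,\ (\surd T/\varepsilon)^{1/(\beta-1)}\}&\text{in the Hölder case},\\[2pt] \min\{\surd T,\ \log(\surd T/\varepsilon)\}&\text{in the analytic case},\end{cases}
$$
and set $K(T,0)=\surd T$. Our main result is the following.

**Theorem 1.** *Let $L$ be sufficiently large in terms of the other constants. There are $c,C,\varepsilon_0>0$ such that, for all $T\ge1$,*
$$
c\,TK(T,\varepsilon)^2\le\mathcal S(T,\varepsilon)\le C\,TK(T,\varepsilon)^2\qquad(0\le\varepsilon\le\varepsilon_0),
$$
$$
c\,TK(T,\varepsilon)^2\le\varepsilon^2\,\mathcal I(T,\varepsilon)\le C\,TK(T,\varepsilon)^2\qquad(0<\varepsilon\le\varepsilon_0).
$$
*The upper bounds hold for every $L$.*

Table 1 shows some special cases. The upper bounds also hold for the expected total number of operations, if arithmetic, standard random variates and evaluations of $p$ and $M_t$ have unit cost.

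| Tolerance $\varepsilon$ | Hölder, $\beta=3$ | Analytic |
|---|---|---|
| small constant | $T^{3/2}$ | $T\log^2T$ |
| $T^{-a}$ | $T^{\min(2,\,3/2+a)}$ | $T\log^2T$ |
| $\exp(-T^a)$ | $T^2$ | $T^{\min(2,\,1+2a)}$ |
| $0$ | $T^2$ | $T^2$ |

*Table 1. Order of the optimal cost of one posterior draw, for fixed $a>0$.*

## 4 Outline of the Proof of the Main Result

### 4.1 Rejection sampling with an unknown envelope

The upper bounds follow from a result that does not mention weights. Put $\Theta'=[-3/4,3/4]^d$.

**Theorem 2.** *Let Assumptions 2 and 3 hold, and let $k\ge1$ and $0\le\zeta\le1$. Suppose that measurable functions $b$ and $\Delta$ satisfy the following for all $\vartheta\in\Theta'$ and $\theta\in\Theta$.*

*(T.1) They approximate the gradient and the increments of $\ell$:*
$$
|b(\vartheta)-\nabla\ell(\vartheta)|\le T^{-1/2},\qquad |\Delta(\vartheta,\theta)-\ell(\theta)+\ell(\vartheta)|\le\zeta T^{-1/2}|\theta-\vartheta| .
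$$

*(T.2) At cost at most $C_0$, one can draw unbiased estimators of $\ell(\theta)$, $b(\vartheta)$ and $\Delta(\vartheta,\theta)$ that are bounded by $C_0$, $C_0k$ and $C_0k(T^{-1/2}+|\theta-\vartheta|)$ respectively.*

*Then there is an algorithm of cost at most $CTk^2$ whose output has a law within total variation distance $C\zeta$ of $\pi_T$. Here $C$ may also depend on $C_0$.*

We start from the usual Gaussian envelope, tangent to the log-likelihood at a point near the mode.

**Lemma 1.** *There is a constant $0<r\le1/4$ such that, if $|\vartheta-\hat\theta|\le r$, then $\nabla^2\ell(\vartheta)\preceq-\kappa I$ and*
$$
\ell(\theta)\le\ell(\vartheta)+\nabla\ell(\vartheta)^{\mathsf T}(\theta-\vartheta)-\tfrac\kappa2|\theta-\vartheta|^2\qquad(\theta\in\Theta).
$$

A *$u$-coin* is a Bernoulli variable of mean $u$ that can be drawn repeatedly without knowing $u$. The next result lets us simulate both the proposal and the acceptance decision exactly.

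**Proposition 1.** *Suppose we can draw independent copies of a variable with unknown mean $a$, bounded in absolute value by a known $R>0$.*

*(a) For any $s>0$, a variable with law exactly $\mathcal N(a,s^2)$ can be generated from an expected number $C(1+R^2/s^2)$ of copies.*

*(b) Suppose we also have a $q$-coin, and $qe^a\le1/3$. Then a $qe^a$-coin can be generated from expected numbers $C(1+e^a)(1+R^2)$ of copies and $C(1+e^a)$ of $q$-coins.*

We also need a test of whether a point is near the mode, and a pilot estimate of the mode.

**Proposition 2.** *Under the conditions of Theorem 2, for every $A\ge1$ there is a constant $C_A$ with the following properties.*

*(a) For $\vartheta\in\Theta'$ there is a $q(\vartheta)$-coin of cost at most $C_AT$ such that*
$$
q(\vartheta)\ge\tfrac12\exp(-C_AT|\vartheta-\hat\theta|^2),\qquad\text{and}\qquad q(\vartheta)\le e^{-AT}\ \text{ if }|\vartheta-\hat\theta|>r .
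$$

*(b) At cost at most $C_ATk^2$ one can generate $\vartheta\in\Theta'$ with $E\exp(AT|\vartheta-\hat\theta|^2)\le C_A$.*

Given $\vartheta$, write $x=\theta-\vartheta$ and $b=b(\vartheta)$, and define
$$
D(\theta)=T\Big\{\Delta(\vartheta,\theta)-b^{\mathsf T}x+\frac\kappa4|x|^2\Big\}-\frac4\kappa-\log3 .\tag{1}
$$
The algorithm is as follows.

1. Generate $\vartheta$ by Proposition 2(b), and keep it fixed.
2. Draw $\theta\sim\mathcal N\{\vartheta+2b/\kappa,\ 2I/(\kappa T)\}$ by Proposition 1(a).
3. If $\theta\in\Theta$, output it with probability $\{p(\theta)/L\}\,q(\vartheta)e^{D(\theta)}$, using Proposition 1(b). If nothing is output, return to step 2.

In step 2, the noise in the gradient estimate becomes part of the proposal variance. Stochastic gradient Langevin methods do this approximately (Welling & Teh, 2011). Here it is exact, so the gradient never has to be estimated to the tolerance required of the output.

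The factor $q(\vartheta)$ deals with a poor pilot. If $\vartheta$ is far from the mode, $e^{D}$ may exceed one, and discarding pilots that fail a test would only make this rare. We instead multiply the acceptance probability by the *probability* of passing the test. The product is at most $1/3$ for every pilot, and since $q(\vartheta)$ does not depend on $\theta$, it does not alter the law of the output. A poor pilot makes the algorithm slow but leaves it valid.

### 4.2 Application to likelihood estimates

Conditions (T.1) and (T.2) are obtained by numerical differentiation of order $k$. The bias falls with $k$ at a rate set by the smoothness, while the noise grows only linearly.

**Proposition 3.** *Under Assumptions 1 and 3, conditions (T.1) and (T.2) hold in the following cases, with $C_0$ independent of $T$ and $\zeta$.*

*(a) For $0<\zeta\le1$, with $k\le C(\surd T/\zeta)^{1/(\beta-1)}$ in the Hölder case and $k\le C\{1+\log(\surd T/\zeta)\}$ in the analytic case.*

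*(b) For $\zeta=0$, with $k\le C\surd T$.*

If $K(T,\varepsilon)<\surd T$, apply Theorem 2 with part (a) and $\zeta=c\varepsilon$. Otherwise use part (b). This gives the upper bound on $\mathcal S$. An average of $f$ over $\lceil\varepsilon^{-2}\rceil$ independent draws of tolerance $\varepsilon/2$ has squared bias and variance each at most $\varepsilon^2/4$. This gives the upper bound on $\mathcal I$.

### 4.3 Lower bounds

The lower bounds do not depend on an unusual example. Call an instance *interior* if

* $M_t\le B_t\mu_t/2$ and $\|\ell\|\le L/2$;
* Assumption 2 holds with $2\kappa$ in place of $\kappa$, and $\hat\theta\in[-1/4,1/4]^d$;
* $w/\mu_t(\theta)$ has variance $\sigma_t^2(\theta)\ge\sigma_0^2>0$ for all $t$ and $\theta$.

**Proposition 4.** *There are $c,\varepsilon_0>0$, depending also on $\sigma_0$, with the following property. For every interior instance $Q$ and $0<\varepsilon\le\varepsilon_0$, there is an instance $Q'$ with the same $p$, $M_t$ and $B_t$ such that:*

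*(a) any sampler with error at most $\varepsilon$ on both instances costs at least $cTK(T,\varepsilon)^2$ on $Q$;*

*(b) any estimator of the posterior probability of $\{\theta_1>\hat\theta_1\}$, where $\hat\theta$ is the maximizer for $Q$, with root mean squared error at most $\varepsilon$ on both instances costs at least $c\varepsilon^{-2}TK(T,\varepsilon)^2$ on $Q$.*

Interior instances exist when $L$ is large. Take the uniform prior and Bernoulli weights of mean $\exp(-2\kappa|\theta|^2)/2$, with $M_t=1$, $B_t=4e^{2\kappa d}$ and $\sigma_0=1$. The lower bounds in Theorem 1 follow for $\varepsilon>0$. For $\varepsilon=0$, apply Proposition 4(a) with a tolerance so small that $K=\surd T$.

## 5 Latent Variable Models

### 5.1 Random effects models

Consider the logistic mixed model studied by Schmon et al. (2021), with bounded covariates and cluster sizes. Let the parameter range over a box, mapped affinely onto $\Theta$, on which the random effect variance is positive. Use the random effect distribution as importance density.

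The weights lie in $[0,1]$ and $\mu_t\ge c$, so Assumption 1 holds with $M_t=1$. The functions $\mu_t$ are holomorphic and uniformly bounded on a fixed complex neighbourhood of $\Theta$. By Cauchy's estimate, their real parts exceed $c/2$ on a smaller neighbourhood, so the analytic case of Assumption 3 holds.

Suppose the clusters are independent and identically distributed from an identifiable model, with true parameter in $(-1/2,1/2)^d$ and nonsingular Fisher information. The uniform law of large numbers for $\ell$ and $\nabla^2\ell$ then gives the growth condition in Assumption 2 with probability tending to one.

For the Poisson mixed model, the bounds on mode-centred importance weights in the supplement of Schmon et al. (2021) give the pointwise bounds in Assumption 1 with $B_t=C(1+|y_t|^2)$. This is why we allow $B_t$ to vary with $t$.

### 5.2 State-space models

Let $(X_t)$ be a Markov chain started at a known $x_0$, with transition density $f_\theta(x'\mid x)$ with respect to a probability measure. Let $g_\theta(y_t\mid x)$ be the observation density. We use only the two operations needed by a bootstrap particle filter: simulating a transition and evaluating $g_\theta$.

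**Assumption 4.** For a known $0<\gamma<1$, we have $\gamma\le f_\theta(x'\mid x)\le1/\gamma$ and $\gamma\le g_\theta(y_t\mid x)\le1$ for all $\theta\in\Theta$, $x$, $x'$ and $t$. Both densities extend holomorphically in $\theta$ to $\Theta_\varrho$, with modulus at most $1/\gamma$.

**Theorem 3.** *Under Assumptions 2 and 4, for $0<\varepsilon\le1/3$, one can sample within total variation distance $\varepsilon$ of $\pi_T$ using an expected number $CT\log^5(T/\varepsilon)$ of these operations. Here $C$ also depends on $\gamma$.*

By comparison, particle marginal Metropolis–Hastings with $N\propto T$ particles uses of order $T^2$ such operations per iteration (Bérard et al., 2014). We do not claim that the power of the logarithm is optimal.

## 6 Consequences for Efficient Implementation

*Asymptotic variance as a criterion.* Letting $\varepsilon\to0$ in Theorem 1 shows that no algorithm has a limiting worst-case computing time of smaller order than $T^2$. By that criterion, the order of the pseudo-marginal cost cannot be improved. For analytic models, however, this limit is reached only by runs of length $\exp(c\surd T)$. For runs of polynomial length, the optimal computing time is of order $T\log^2T$.

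*Surrogate posteriors.* A fitted distribution within root mean squared total variation distance $\varepsilon$ of $\pi_T$ solves the integration problem. It therefore costs at least of order $\varepsilon^{-2}$ times as much as one draw of the same accuracy.

*Gradients.* If bounded unbiased estimators of $\nabla\ell$ are also available at bounded cost, take $b=\nabla\ell$ and $\Delta=\int_0^1x^{\mathsf T}\nabla\ell(\vartheta+sx)\,\mathrm ds$. Theorem 2 then applies with $k=1$ and $\zeta=0$, and gives a perfect draw at cost $O(T)$.

*Limitations.* The lower bounds do not cover algorithms that use gradients or common random numbers. Assumption 1 asks for bounded weights, whereas Schmon et al. (2021) need only a moment condition. Our constants can grow exponentially with $d$, and the algorithm must know the constants in the assumptions. We have not tested it numerically, and make no claim about its speed for moderate $T$.

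## Supplementary Material

Every call to a subroutine uses fresh randomness, and the decision to make the call depends only on the past. Expected costs can therefore be computed by Wald's identity, which we use without comment.

### S1 Exact Simulation from Bounded Estimators

We use three known devices.

* **(F1)** Given $u$-coins and a known $v\ge0$, draw a Poisson($v$) number of them. All fail with probability $e^{-vu}$ (Beskos et al., 2006).
* **(F2)** Given $u_1$-coins and $u_2$-coins, repeatedly choose one type at random and flip it, until a flip succeeds. The successful coin is of the first type with odds $u_1/u_2$. The expected number of flips is $2/(u_1+u_2)$ (Gonçalves et al., 2017).
* **(F3)** If $v>1$ and $0<\eta<1$ are known and $vu\le1-\eta$, a $vu$-coin can be generated from an expected number at most $9.5v/\eta$ of $u$-coins (Huber, 2016).

Part (a) below is an exact version, using a random number of coins, of the Bernoulli-to-Gaussian rejection kernels of Brennan et al. (2018).

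*Proof of Proposition 1(a).* One copy of the variable yields a $u$-coin with $u=1/2+a/(2R)$. Let $\varphi$ be the standard normal density and $z^\pm=\max(\pm z,0)$. Draw $z$ from the density proportional to $\varphi(z)e^{z^+}$, and accept it with probability
$$
e^{-z^+(1-u)}\,e^{-z^-u}\,e^{-u^2/2}.
$$
Each factor is simulated by (F1), two $u$-coins giving a $u^2$-coin. This takes at most $|z|+1$ coins on average.

The product of $\varphi(z)e^{z^+}$ and the acceptance probability is $\varphi(z-u)$. Hence the overall acceptance probability is an absolute constant, and the accepted value $Z$ has law $\mathcal N(u,1)$. Thus $R(2Z-1)\sim\mathcal N(a,4R^2)$. Average $\lceil4R^2/s^2\rceil$ such variables, and add independent normal noise to bring the variance up to $s^2$. ∎

*Proof of Proposition 1(b).* Let $n=\lceil R\rceil$. One copy yields a $u$-coin with $u=1/2+a/(2n)$. By (F1) and (F2), a bounded expected number of copies gives a coin with odds $e^{-(1-u)}/e^{-u}=e^{a/n}$. Use these coins as the steps of a simple random walk started at zero. By the gambler's ruin formulae, the walk reaches $n$ before $-n$ with odds $e^a$, after at most $n^2$ steps on average. This gives an $h$-coin with $h=e^a/(1+e^a)$.

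Now repeat the following round. Flip the $h$-coin, and return $0$ if it fails. Otherwise flip the $q$-coin, and return $1$ if that succeeds. The result has odds $hq/(1-h)=qe^a$, and the expected number of rounds is at most $1/(1-h)=1+e^a$.

We thus have an $h'$-coin with $h'=qe^a/(1+qe^a)\le1/4$, and
$$
qe^a=\frac{h'}{1-h'}=\sum_{j\ge1}2^{-j}(2h')^j .
$$
Draw $J$ with $\operatorname{pr}(J=j)=2^{-j}$, generate $J$ coins of mean $2h'$ by (F3), and return $1$ if all succeed. This uses a bounded expected number of $h'$-coins. ∎

### S2 Proofs of Section 4.1

In both cases of Assumption 3, $\nabla^2\ell$ is bounded and Hölder continuous on $\Theta$, uniformly over instances. Fix a constant $L'\ge2\kappa$ that bounds its operator norm. Assumption 2 gives $\nabla\ell(\hat\theta)=0$ and $\nabla^2\ell(\hat\theta)\preceq-2\kappa I$. It follows that, on $\Theta$,
$$
cT^{d/2}e^{-L'T|\theta-\hat\theta|^2/2}\le\pi_T(\theta)\le CT^{d/2}e^{-\kappa T|\theta-\hat\theta|^2}.\tag{2}
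$$

*Proof of Lemma 1.* Choose a constant $r_1\le1/4$ such that $\nabla^2\ell\preceq-\kappa I$ within distance $r_1$ of $\hat\theta$, and let $r\le r_1$. If $|\theta-\hat\theta|\le r_1$, the inequality follows from Taylor's theorem. Otherwise, replacing $\vartheta$ by $\hat\theta$ changes its right-hand side by at most $Cr$. By Assumption 2, the left-hand side minus the right-hand side is then at most $-\kappa r_1^2/2+Cr$. This is negative for small $r$. ∎

*Proof of Proposition 2.* Put $\eta=\kappa r^2/8$. Fix a grid $\mathcal G\subset[-1/2,1/2]^d$, of bounded size, such that $\max_{\mathcal G}\ell\ge\ell(\hat\theta)-\eta$ for every instance. Let $A'$ be a large constant, to be chosen in terms of $A$.

By (T.2) and Proposition 1(a), an estimate $\tilde\ell(\theta)\sim\mathcal N\{\ell(\theta),1/(A'T)\}$ costs at most $CA'T$. When such estimates are made at the grid points and at most one further point, all errors are at most $\eta/2$ except with probability $Ce^{-cA'T}$. Call the estimates *accurate* on this event.

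(a) Choose $A'$ so that the exceptional probability is at most $e^{-AT}/2$. Declare success if $\tilde\ell(\vartheta)\ge\max_{\mathcal G}\tilde\ell-4\eta$, or if an independent coin of mean $e^{-AT}/2$ succeeds.

If $|\vartheta-\hat\theta|>r$, then $\ell(\vartheta)<\ell(\hat\theta)-8\eta$. Accurate estimates then fail the comparison, so $q(\vartheta)\le e^{-AT}$.

Put $r'=(6\eta/L')^{1/2}$. If $|\vartheta-\hat\theta|\le r'$, then $\ell(\vartheta)\ge\ell(\hat\theta)-3\eta$. Accurate estimates then pass, so $q(\vartheta)\ge1/2$. If $|\vartheta-\hat\theta|>r'$, then
$$
q(\vartheta)\ge\tfrac12e^{-AT}\ge\tfrac12\exp(-AT|\vartheta-\hat\theta|^2/r'^2).
$$

(b) Let $\vartheta_0$ maximize $\tilde\ell$ over $\mathcal G$. Let $\Pi$ be the projection onto the closed ball $\mathcal B\subset\Theta'$ with centre $\vartheta_0$ and radius $r/2$. Put $\lambda=1-\kappa/L'$, and let $m$ be the least positive integer with $\lambda^m\le T^{-1/2}$. For $i=1,\dots,m$, set
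$$
\vartheta_i=\Pi\Big\{\vartheta_{i-1}+\frac{b(\vartheta_{i-1})+s_iZ_i}{L'}\Big\},\qquad s_i^2=\frac{\lambda^{i-m}}{A'T}.
$$
The vector $b(\vartheta_{i-1})+s_iZ_i$ is generated coordinate by coordinate using Proposition 1(a), so the $Z_i$ are independent standard normal vectors. Return $\vartheta=\vartheta_m$. The cost is at most
$$
CA'T+C\sum_{i=1}^m(1+k^2/s_i^2)\le CA'Tk^2 .
$$

Suppose the grid estimates are accurate. Then $\ell(\vartheta_0)\ge\ell(\hat\theta)-2\eta$, so $|\vartheta_0-\hat\theta|\le r/2$. Hence $\hat\theta\in\mathcal B$, and $-L'I\preceq\nabla^2\ell\preceq-\kappa I$ on $\mathcal B$. The map $\theta\mapsto\Pi\{\theta+\nabla\ell(\theta)/L'\}$ is therefore a $\lambda$-contraction of $\mathcal B$ with fixed point $\hat\theta$. By (T.1),
$$
|\vartheta_i-\hat\theta|\le\lambda|\vartheta_{i-1}-\hat\theta|+(T^{-1/2}+s_i|Z_i|)/L',
$$
and so
$$
\surd T\,|\vartheta-\hat\theta|\le C+CA'^{-1/2}\sum_{i=1}^m\lambda^{(m-i)/2}|Z_i| .
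$$
The coefficients in the sum have bounded total. By Jensen's inequality, the accurate event contributes at most $e^{CA}E\exp(CA|Z_1|^2/A')$ to $E\exp(AT|\vartheta-\hat\theta|^2)$. The exceptional event contributes at most $C\exp(4dAT-cA'T)$. Both are bounded when $A'$ is large enough. ∎

*Proof of Theorem 2.* Condition on the pilot $\vartheta$, and put $U=1+\surd T|\vartheta-\hat\theta|$.

*Validity.* If $|\vartheta-\hat\theta|\le r$, Lemma 1 and (T.1) give
$$
T\Big\{\Delta(\vartheta,\theta)-b^{\mathsf T}x+\frac\kappa4|x|^2\Big\}\le2\surd T|x|-\frac\kappa4T|x|^2\le\frac4\kappa .
$$
So $e^{D}\le1/3$ on $\Theta$, by (1). For an arbitrary $\vartheta\in\Theta'$, (T.1) and the bounds on $\ell$ and $\nabla\ell$ give $e^D\le e^{A_0T}/3$ for a constant $A_0\ge1$. Use the coin of Proposition 2(a) with $A=A_0$. Then, for every pilot and every $\theta\in\Theta$,
$$
q(\vartheta)e^{D(\theta)}\le\tfrac13,\qquad e^{D(\theta)}\le e^{CU^2},\qquad q(\vartheta)\ge e^{-CU^2}.\tag{3}
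$$
Step 3 can therefore be carried out by Proposition 1(b). For step 2, generate $\tilde b\sim\mathcal N\{b,\kappa I/(2T)\}$ and set $\theta=\vartheta+2\tilde b/\kappa$. The proposal density is
$$
\Big(\frac{\kappa T}{4\pi}\Big)^{d/2}\exp\Big(Tb^{\mathsf T}x-\frac\kappa4T|x|^2-\frac{T|b|^2}\kappa\Big).
$$
Multiplying by the acceptance probability, one trial outputs $\theta$ with subprobability density
$$
c\,q(\vartheta)\,T^{d/2}e^{-T|b|^2/\kappa}\;p(\theta)\exp\{T\Delta(\vartheta,\theta)\}\qquad(\theta\in\Theta).\tag{4}
$$

*Cost.* By (T.1), $\surd T|b|\le CU$, and $T|\Delta(\vartheta,\theta)|\le CU$ when $|x|\le1/(4\surd T)$. Integrate (4) over this ball, which lies in $\Theta$, and use (3). A trial succeeds with probability at least $e^{-CU^2}$.

Step 2 costs at most $CTk^2$. By (T.2), $D(\theta)$ has an unbiased estimator bounded by a known $R$ with $R^2\le CTk^2(1+T|x|^2)$. Under the proposal, $E(T|x|^2)\le CU^2$. Propositions 1(b) and 2(a), with (3), show that a trial costs at most $Tk^2e^{CU^2}$.

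The total cost of steps 2 and 3, given $\vartheta$, is thus at most $Tk^2e^{C_1U^2}$. The constant $C_1\ge1$ does not depend on how the pilot was generated. Now apply Proposition 2(b) with $A=2C_1$. Then $Ee^{C_1U^2}\le C$, and the whole algorithm costs at most $CTk^2$.

*Error.* By (4) and (T.1), the output has conditional density proportional to $\pi_Te^{h}$, where $|h(\theta)|\le\zeta\surd T|x|$. Its total variation distance from $\pi_T$ is at most
$$
\pi_T(|e^h-1|)\le\zeta\,\pi_T\big(e^{\surd T|x|}\big)\le\zeta e^{U}\pi_T\big(e^{\surd T|\theta-\hat\theta|}\big)\le C\zeta e^U .
$$
The first inequality uses convexity and $\zeta\le1$, and the last uses (2). Averaging over $\vartheta$ gives the bound $C\zeta$. In particular, the output has law exactly $\pi_T$ when $\zeta=0$. ∎

### S3 Proofs of Sections 4.2 and 4.3

**Lemma 2.** *Under Assumption 1, for every $\theta$ there is an unbiased estimator of $\ell(\theta)$ that is bounded by $2\surd L$ and has cost at most $76L$.*

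*Proof.* Fix $t$, and write $B=B_t$, $u=\mu_t(\theta)/M_t(\theta)$ and $\rho=1-1/(2B)$. One weight yields a $(1-u)$-coin. Since $1-u\le1-1/B\le\rho^2$, we have $(1-u)/\rho\le1-1/(2B)$. By (F3), a coin of mean $(1-u)/\rho$ costs at most $38B$.

Draw $J$ with $\operatorname{pr}(J=j)=\rho^j/(jB)$ for $j\ge1$. These probabilities sum to $\log(2B)/B\le1$, and we set $J=0$ with the remaining probability. Let $H_t=1$ if $J\ge1$ and $J$ coins of mean $(1-u)/\rho$ all succeed, and let $H_t=0$ otherwise. Then
$$
EH_t=\frac1B\sum_{j\ge1}\frac{(1-u)^j}j=-\frac{\log u}B .
$$
As $EJ\le2$, the cost is at most $76B$.

Put $\bar B=T^{-1}\sum_tB_t$, so that $1\le\bar B\le\surd L$. Choose $t$ with probability $B_t/(T\bar B)$ and return $\bar B\{B_t^{-1}\log M_t(\theta)-H_t\}$. This has mean $\ell(\theta)$ and is bounded by $2\bar B$. Its cost is at most $76\sum_tB_t^2/(T\bar B)\le76L$. ∎

*Proof of Proposition 3.* For an integer $k\ge1$ and a $2\pi$-periodic function $G$, define
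$$
\mathcal D_kG(\phi)=\sum_{j=1}^{2k}a_jG(\phi+\phi_j),\qquad\phi_j=\frac{(2j-1)\pi}{2k},\qquad a_j=\frac{(-1)^{j+1}}{4k\sin^2(\phi_j/2)} .
$$
The interpolation formula of M. Riesz states that $\sum_j|a_j|=k$, and that $\mathcal D_kP=P'$ for trigonometric polynomials $P$ of degree at most $k$ (Zygmund, 2002, Ch. X). In particular, $\|P'\|_\infty\le k\|P\|_\infty$.

For $\vartheta\in\Theta'$ and a unit vector $v$, let $G_v(\phi)=\ell\{\vartheta+(\sin\phi)v/4\}$. Let $P_k$ be a best uniform trigonometric approximation of $G_v$ of degree $k$, with error $E_k$. In the Hölder case, $E_k\le Ck^{-\beta}$ by Jackson's theorem (Zygmund, 2002, Ch. III). In the analytic case, $G_v$ is holomorphic and bounded on a fixed strip, so its Fourier coefficients decay geometrically and $E_k\le Ce^{-ck}$.

Write $G_v-P_k=\sum_{i\ge0}(P_{2^{i+1}k}-P_{2^ik})$ and differentiate term by term. This gives
$$
\|\mathcal D_kG_v-G_v'\|_\infty\le kE_k+\sum_{i\ge0}2^{i+2}kE_{2^ik}\le Ce_k,\tag{5}
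$$
where $e_k=k^{1-\beta}$ in the Hölder case and $e_k=e^{-ck}$ in the analytic case.

Let the $i$th coordinate of $b(\vartheta)$ be $4\mathcal D_kG_v(0)$, where $v$ is the $i$th basis vector. With $x=\theta-\vartheta$, put
$$
\Delta(\vartheta,\theta)=\int_0^{\arcsin(4|x|)}\mathcal D_kG_{x/|x|}(\phi)\,\mathrm d\phi\qquad(0<|x|\le1/4),
$$
and $\Delta(\vartheta,\theta)=\ell(\theta)-\ell(\vartheta)$ otherwise. If $\mathcal D_k$ is replaced by the derivative, these definitions give $\nabla\ell(\vartheta)$ and $\ell(\theta)-\ell(\vartheta)$. Since $\arcsin(4|x|)\le2\pi|x|$, (5) yields
$$
|b(\vartheta)-\nabla\ell(\vartheta)|\le C_2e_k,\qquad|\Delta(\vartheta,\theta)-\ell(\theta)+\ell(\vartheta)|\le C_2e_k|x|
$$
for a constant $C_2$.

Each coordinate of $b(\vartheta)$ is the integral of $\ell$ against a known signed measure on $\Theta$ of total variation at most $4k$. The same holds for $\Delta(\vartheta,\theta)$, with total variation at most $8k|x|$. Draw a point from the normalized variation measure, apply Lemma 2 there, and multiply by the sign and the total variation. This gives (T.2).

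For (a), take the least $k$ with $C_2e_k\le\zeta T^{-1/2}$.

For (b), take the least $k\ge\surd T$ with $C_2e_k\le T^{-1/2}$, so that $k\le C\surd T$. Keep the same $b$, but let $\Delta(\vartheta,\theta)=\ell(\theta)-\ell(\vartheta)$ for all $\theta$. Two applications of Lemma 2 give an estimator bounded by $4\surd L\le4\surd L\,kT^{-1/2}$, as (T.2) requires. ∎

*Proof of Proposition 4.* We use Le Cam's two-point method. Write $K=K(T,\varepsilon)\ge1$, and set
$$
\psi(\theta)=\delta\sin\{\omega(\theta_1-\hat\theta_1)\},\qquad\omega=\lambda_0K,\qquad\delta=\frac a{\omega\surd T},\qquad a=C_3\varepsilon .
$$
We choose first $C_3$, then $\lambda_0$ small, and then $\varepsilon_0$ small. In particular, $\delta\surd T\le C_3\varepsilon_0/\lambda_0$ can be made as small as we wish. Define
$$
Q'_{t,\theta}(\mathrm dw)=\{1+\chi(w)\}\,Q_{t,\theta}(\mathrm dw),\qquad\chi(w)=\frac{e^{\psi(\theta)}-1}{\sigma_t^2(\theta)}\Big\{\frac w{\mu_t(\theta)}-1\Big\}.
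$$

*Step 1: $Q'$ is an instance.* Under $Q_{t,\theta}$ we have $E\chi=0$. Since $B_t\le(LT)^{1/2}$, we also have $|\chi|\le2\delta B_t/\sigma_0^2\le1/2$. So $Q'_{t,\theta}$ is a probability measure with the same support as $Q_{t,\theta}$. Its mean is $\mu_te^\psi\ge\mu_t/2$. Assumption 1 therefore holds, and the new average log-likelihood is $\ell'=\ell+\psi$.

In the Hölder case,
$$
\|\psi\|\le C\delta(1+\omega^\beta)\le CC_3(\varepsilon/\lambda_0+\lambda_0^{\beta-1}).
$$
In the analytic case, use $|\sin z|\le|z|e^{|\operatorname{Im}z|}$ and take $\lambda_0\le1/(2\varrho)$, to get
$$
\|\psi\|\le C\delta\omega e^{\varrho\omega}\le CC_3(\varepsilon/\surd T)^{1/2}.
$$
In both cases $\|\psi\|$ can be made arbitrarily small, so Assumption 3 holds.

As $Q$ is interior, $\nabla^2\ell\preceq-3\kappa I$ on a ball of constant radius about $\hat\theta$. Hence $\nabla^2\ell'\preceq-2\kappa I$ on that ball. On all of $\Theta$,
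$$
\ell'(\theta)\le\ell'(\hat\theta)+\delta-2\kappa|\theta-\hat\theta|^2 .\tag{6}
$$
A maximizer $\hat\theta'$ of $\ell'$ thus lies within $\{\delta/(2\kappa)\}^{1/2}$ of $\hat\theta$. The inequality $\ell'(\theta)\le\ell'(\hat\theta')-\kappa|\theta-\hat\theta'|^2$ follows from Taylor's theorem inside the ball, and from (6) outside it when $\delta$ is small. So Assumption 2 holds.

*Step 2: the posteriors differ.* Let $u=\surd T(\theta_1-\hat\theta_1)$, $f=1\{u>0\}$ and $\lambda=\omega/\surd T\le\lambda_0$. The new posterior is $\pi_T'\propto\pi_Te^h$, where $h=T\psi=a\sin(\lambda u)/\lambda$.

By (2), $u$ has uniformly sub-Gaussian tails under $\pi_T$, and the events $\{u\ge1/4\}$ and $\{u\le-1/4\}$ each have probability at least $c$. Hence $\operatorname{cov}_{\pi_T}(f,u)\ge c_1$ for a constant $c_1>0$. For $a\le1$,
$$
|e^h-1-au|\le a\lambda^2|u|^3+a^2u^2e^{|u|}.
$$
For small $\lambda_0$ and $a$, it follows that
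$$
\pi_T'(f)-\pi_T(f)=\frac{\operatorname{cov}_{\pi_T}(f,e^h)}{\pi_T(e^h)}\ge\frac{a(c_1-C\lambda_0^2-Ca)}{1+Ca}\ge\frac{c_1a}4 .
$$
With $C_3=32/c_1$, the difference is at least $8\varepsilon$.

*Step 3: the weights are hard to distinguish.* Since $|\chi|\le1/2$ and $E\chi=0$,
$$
\mathrm{KL}(Q_{t,\theta}\,\|\,Q'_{t,\theta})=-E\log(1+\chi)\le E\chi^2\le4\delta^2/\sigma_0^2 .
$$
Suppose an algorithm has cost $n$ on $Q$, and let $P$ and $P'$ be the laws of its output on the two instances. The chain rule for relative entropy, data processing and Pinsker's inequality give
$$
2\|P-P'\|_{\mathrm{tv}}^2\le\frac{4n\delta^2}{\sigma_0^2}\le\frac{Cn\varepsilon^2}{TK^2}.\tag{7}
$$
For a sampler, Step 2 gives $\|P-P'\|_{\mathrm{tv}}\ge6\varepsilon$, and (a) follows from (7). For an estimator, consider the event that it exceeds $\pi_T(f)+4\varepsilon$. By Chebyshev's inequality, this has probability at most $1/16$ under $P$ and at least $15/16$ under $P'$. Then (b) follows from (7). ∎

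### S4 Proof of Theorem 3

Take $\mu_t(\theta)=p(y_t\mid y_{1:t-1},\theta)$, which lies in $[\gamma,1]$. Conditionally on any set of observations, $(X_t)$ is a Markov chain with transition densities proportional to $f_\theta(x'\mid x)\,v_t(x')$, for some positive functions $v_t$. Each of its kernels therefore dominates $\gamma^2$ times a probability measure that does not depend on $x$. It contracts oscillations and total variation distances by the factor $1-\gamma^2$.

*Step 1: analyticity.* Results of this type are due to Han & Marcus (2006) and Tadić & Doucet (2019). We give a direct proof of the uniform version that we need.

Let $z\in\Theta_{\varrho'}$ and let $\theta$ be the nearest point of $\Theta$. Then
$$
\frac{p(y_{1:T}\mid z)}{p(y_{1:T}\mid\theta)}=E\prod_{t=1}^T\{1+h_t(X_{t-1},X_t)\},\qquad1+h_t=\frac{f_zg_z}{f_\theta g_\theta},
$$
where the expectation is conditional on $y_{1:T}$ and $\theta$. By Cauchy's estimate, we can fix $\varrho'>0$ such that $|h_t|\le\eta=\gamma^4/16$.

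Let $u_T=1$ and $u_{t-1}(x)=E\{(1+h_t)u_t(X_t)\mid X_{t-1}=x\}$. Write $a_t=\sup_x|u_t(x)|$, $\operatorname{osc}u_t=\sup_{x,x'}|u_t(x)-u_t(x')|$ and $\lambda=\gamma^2/4$. If $a_t>0$ and $\operatorname{osc}u_t\le\lambda a_t$, then
$$
\inf_x|u_{t-1}(x)|\ge(1-\lambda-\eta)a_t\ge(1-\gamma^2/2)a_t,
$$
$$
\operatorname{osc}u_{t-1}\le\{(1-\gamma^2)\lambda+2\eta\}a_t=\lambda(1-\gamma^2/2)a_t\le\lambda a_{t-1}.
$$
By backward induction, $u_0(x_0)\ne0$. The likelihood thus has no zero on the convex set $\Theta_{\varrho'}$, and $\ell$ extends holomorphically to that set. There $\operatorname{Re}\ell\le\log(1+\eta)$, while $|\ell|\le\log(1/\gamma)$ on $\Theta$. The Borel–Carathéodory inequality bounds $|\ell|$ on $\Theta_{\varrho'/2}$, uniformly in $T$. So Assumption 3 holds.

*Step 2: approximate weights.* An ideal weight is $g_\theta(y_t\mid X)$, where $X$ has the law of $X_t$ given $y_{1:t-1}$. It satisfies Assumption 1 with $M_t=1$ and $B_t=1/\gamma$.

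Fix an integer $m\ge1$ and put $s=\max(0,t-m)$. The law of $X_t$ given $X_s=x_0$ and $y_{s+1:t-1}$ is within $(1-\gamma^2)^m$ of the ideal law. It is the final marginal of a smoothing distribution over at most $m$ steps, in which the observation density at time $t$ is replaced by one.

We use Theorem 1 of Lindsten et al. (2015). Over at most $m$ steps, the conditional bootstrap particle filter with $N\ge2$ particles leaves the smoothing distribution invariant, and its kernel dominates $\{(N-1)/(N-2+2B)\}^m$ times that distribution. Here $B$ is any upper bound, over times $i\le j$ in the window, on
$$
\frac{\sup_xg_\theta(y_i\mid x)\ \sup_xp(y_{i+1:j}\mid X_i=x,\theta)}{p(y_{i:j}\mid y_{s+1:i-1},X_s=x_0,\theta)} .
$$
Assumption 4 allows $B=\gamma^{-3}$. With $N=m+1$, the minorization constant is at least $e^{-2B}$. After $m$ iterations, which take $O(m^3)$ operations, we obtain a weight whose law is within $2e^{-cm}$ of the ideal one.

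*Step 3: coupling.* By Theorem 2 and Proposition 3, a sampler using ideal weights has error at most $\varepsilon/3$ and cost at most $n=CT\log^2(T/\varepsilon)$. Stop it, with an arbitrary output, if it requests more than $n_*=\lceil3n/\varepsilon\rceil$ weights. By Markov's inequality, this adds at most $\varepsilon/3$ to the error.

Choose $m\le C\log(T/\varepsilon)$ such that $2e^{-cm}\le\varepsilon/(3n_*^2)$, and use the approximate weights of Step 2. The ideal and approximate runs can be coupled so that they differ with probability at most $\varepsilon/(3n_*)$. The error is therefore at most $\varepsilon$, and the expected number of weights is at most $n+1$. Each weight takes $O(m^3)$ operations, which gives the bound $CT\log^5(T/\varepsilon)$. ∎
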